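\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}

\theoremstyle{definition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Ipq}{\mathbf{I}_{p,q}}
\newcommand{\La}{\mathbf{\Lambda}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\oP}{o_{\Prob}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\setlist[enumerate]{label=\emph{\textbf{\roman*.}}}

\title{Spectral embedding of weighted graphs with equal means}
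\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A poor representation of the edge weights can remove all community structure from the mean of a weighted graph. We ask whether extra embedding dimensions can make up for this, and how many are needed. We consider two equally sized communities with centered Gaussian weights, of one variance within communities and another between them. The spectrum has no outliers, and the two embedded point clouds have asymptotically the same spread in every direction. Nevertheless, the communities can be recovered consistently from a $d$-dimensional embedding of $n$ nodes if and only if $d/\sqrt n\to\infty$. We find the optimal error exponent, an explicit multiple of $d^2/n$, and attain it in polynomial time. This gives a sharp threshold for exact recovery at $d$ of order $\sqrt{n\log n}$. The proof rests on an expansion of the joint likelihood of the noise eigenvectors.
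\end{abstract}

\section{Introduction}

Spectral embedding represents the nodes of a graph using a few eigenvectors of its adjacency matrix. Its theory divides the eigenvectors into two kinds. Signal eigenvectors estimate those of a low-rank mean matrix. The others are noise, and the usual concern is how much harm is done by including some of them.

In a weighted graph this division depends on how the weights are recorded. \citet{gallagher} compare entry-wise transformations of the weights through the size-adjusted Chernoff information of the resulting embeddings. They also give a Gaussian example in which all weights have the same mean. The size-adjusted Chernoff information is then zero, although the communities remain faintly visible because one has larger total variance and forms a wider cloud. This suggests a question. If the weights have been represented so badly that every eigenvector is noise, can the communities be recovered by embedding into more dimensions? We answer it in the balanced case, where even the difference in width is absent.

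Three lines of earlier work are relevant.
\begin{itemize}
\item Overspecified dimension. Embeddings remain consistent when the dimension is too large \citep{fishkind,taing}. \citet{yang} conjecture that the extra coordinates are independent isotropic Gaussians with a community-specific variance. In a balanced model these variances would coincide, so that this description leaves no information in the extra coordinates.
\item Limits of community recovery. Sharp thresholds and error rates are known when the whole graph is observed \citep{abbe,xu,pandey}. Here only the embedding is observed, so the remaining eigenvectors must be integrated out of the likelihood.
\item Eigenvector overlaps. For mean-field random matrices, the size of an overlap $\m u_k^\top\m D\m u_l$ between two eigenvectors is known in considerable generality \citep{ces,adhikari,ehr}, and for Wigner matrices there are central limit theorems at the spectral edge \citep{benigni}. Our lower bound needs the joint density of more than $n$ overlaps, which those results do not provide.
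\end{itemize}

We show that the communities are encoded in a weak dependence between the rows of the embedding, which becomes usable once the dimension exceeds $\sqrt n$. To our knowledge, neither this scale nor a recovery guarantee for this setting has appeared before.

Section~\ref{Sec:Sum} summarizes the findings and Section~\ref{Sec:Ex} evaluates them in an example. Section~\ref{Sec:Model} defines the model and describes the likelihood of the embedding. Section~\ref{Sec:Dim} gives the error exponent and the recovery thresholds, and Section~\ref{Sec:Conc} lists what is left open. Proofs are deferred to the Appendix.

\section{Executive summary}
\label{Sec:Sum}

Suppose that the weights have mean zero, variance $a$ within communities and variance $b\neq a$ between them. Put
\begin{equation}\label{eq:kappa}
\kappa_+=\frac{a(a+b)^2}{4b^3},\qquad \kappa_-=\frac{b(a+b)^2}{4a^3},\qquad j_\pm=\frac{(\kappa_\pm-1)^2}{\kappa_\pm}.
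\end{equation}
Embed the graph using its $p$ largest and $q$ smallest eigenvalues, and let $d=p+q$. The quality of this embedding is governed by
\begin{equation}\label{eq:I}
\I=\frac{(p^2+q^2)\,j_++2pq\,j_-}{4n}.
\end{equation}
\begin{itemize}
\item If $d\ll\sqrt n$, no method applied to the embedding is asymptotically better than guessing.
\item If $d\gg\sqrt n$, the best possible proportion of misclassified nodes is $\exp\{-(1+o(1))\I\}$, until $\I$ passes $\log n$ and recovery becomes exact.
\item For a given dimension, take the eigenvectors from one end of the spectrum if $a>b$, and equally from both ends if $a<b$.
\end{itemize}

\section{Example}
\label{Sec:Ex}

\subsection{Edge weight representation}
Let $a=2$ and $b=1$. After the transformation $\m A_{ij}\to\m A_{ij}^2$, the block mean matrix has full rank, and the theory of \citet{gallagher} shows that two dimensions separate the communities. Without the transformation, exact recovery from the usual embedding takes about $1.32\sqrt{n\log n}$ dimensions. The cost of the wrong representation is therefore unbounded, but a vanishing fraction of the spectrum is enough to pay it.

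\subsection{Embedding comparison}
Table~\ref{Tab} compares two ways of selecting eigenvectors. The entries are asymptotic constants computed from \eqref{eq:I}.
\begin{table}[ht]
\centering
\begin{tabular}{@{}lrrcc@{}}
\toprule
$a/b$ & $j_+$ & $j_-$ & Largest in magnitude & One end ($q=1$)\\
\midrule
$4$ & 23.04 & 8.34 & 0.50 & 0.42\\
$2$ & 2.72 & 1.84 & 1.32 & 1.21\\
$1/2$ & 1.84 & 2.72 & 1.32 & 1.48\\
$1/4$ & 8.34 & 23.04 & 0.50 & 0.69\\
\bottomrule
\end{tabular}
\caption{The dimension needed for exact recovery, in units of $\sqrt{n\log n}$.}
\label{Tab}
\end{table}

\section{Equal-means stochastic block model}
\label{Sec:Model}

\begin{defn}[Equal-means stochastic block model]
Fix distinct $a,b>0$. For even $n$, let $\sigma$ be uniform on the vectors in $\{\pm1\}^n$ with zero sum. Given $\sigma$, the symmetric matrix $\m A$ has independent entries on and above the diagonal. For $i<j$, $\m A_{ij}\sim\mathcal N(0,a)$ if $\sigma_i=\sigma_j$ and $\m A_{ij}\sim\mathcal N(0,b)$ otherwise, while $\m A_{ii}\sim\mathcal N(0,2a)$.
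\end{defn}

A known common mean can be subtracted before embedding. The diagonal follows the convention of the Gaussian orthogonal ensemble (GOE). We work with
\[
\m W=\{n(a+b)/2\}^{-1/2}\m A,\qquad \m D=\diag(\sigma),\qquad \rho=\frac{a-b}{a+b},
\]
so that $\kappa_\pm=(1\pm\rho)/(1\mp\rho)^3$. The spectrum of $\m W$ follows the semicircle law on $[-2,2]$, whatever the value of $\rho$.

\begin{defn}[Spectral embedding with signature $(p,q)$]
For $p,q\ge1$ and $d=p+q$, let the diagonal matrix $\La\in\R^{d\times d}$ list the $p$ largest and then the $q$ smallest eigenvalues of $\m W$. Let $\m U\in\R^{n\times d}$ hold the corresponding orthonormal eigenvectors, with independent random signs. The \emph{embedding} is $\m U|\La|^{1/2}$. An \emph{estimator} is any function $\hat\sigma\in\{\pm1\}^n$ of $(\m U,\La)$, and $\err(\hat\sigma)$ is the Hamming distance from $\hat\sigma$ to $\{\sigma,-\sigma\}$.
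\end{defn}

\subsection{Asymptotics}

Let $\m x_i\in\R^d$ be row $i$ of $\m U$, and define the \emph{overlap matrix}
\[
\m M=\m U^\top\m D\m U=\sum_i\sigma_i\m x_i\m x_i^\top .
\]
The two communities have empirical second moment matrices $(\m I\pm\m M)/n$. We write $\|\cdot\|$ for the spectral norm, and equip symmetric matrices with the Frobenius inner product. The maps $P_\pm\m K=(\m K\pm\Ipq\m K\Ipq)/2$ are the orthogonal projections onto the diagonal and the off-diagonal blocks. Set
\[
\theta_\pm=1-\kappa_\pm^{-1},\quad \Theta=\theta_+P_++\theta_-P_-,\quad \omega_+=\frac{p^2+q^2}{n},\quad\omega_-=\frac{2pq}{n},\quad\omega=\frac{d^2}{n}.
\]

\begin{thm}[Likelihood of the embedding]
\label{Thm:Lik}
Let $d=n^{1/2+o(1)}$. Given $\sigma$ and $\La$, the density of $\m U$ with respect to the uniform distribution on orthonormal frames is proportional to $\exp F(\m M)$, for a function $F$ depending on $\La$ but not on $\sigma$. Moreover:
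\begin{enumerate}
\item $\|\m M\|=\oP(1)$;
\item $\|P_\pm\m M\|_F^2=\kappa_\pm\omega_\pm+\oP(\omega)$;
\item $\|\nabla F(\m M)-\frac n2\Theta\m M\|_F=\oP(n\|\m M\|_F)$.
\end{enumerate}
\end{thm}

By part \emph{\textbf{i.}}, no direction distinguishes the communities by their spread, even if it is chosen with knowledge of $\sigma$. For a uniformly random frame, part \emph{\textbf{ii.}} holds with $\kappa_\pm$ replaced by one. The true partition thus changes the mean square of about $d^2/2$ overlaps by constant factors. There are $n$ labels to learn, which explains the scale $\sqrt n$.

\section{Embedding dimension}
\label{Sec:Dim}

\subsection{The optimal error exponent}

Theorem~\ref{Thm:Lik} suggests maximizing $\langle\m M,\Theta\m M\rangle$, which is a quadratic form in $\sigma$. We use a spectral initialization followed by sign iterations, as in \citet{gao}.

\begin{defn}[Quadratic kernel estimator]
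Let $\xi_i=\m x_i\m x_i^\top-\m I/n$ and $\chi=\theta_+\omega_++\theta_-\omega_-$. Define $\mathcal K\in\R^{n\times n}$ by
\[
\mathcal K_{ij}=n\langle\xi_i,\Theta\xi_j\rangle-\chi\{\mathbb I(i=j)-1/n\}.
\]
Start from the signs of the leading eigenvector of $\mathcal K$, and apply $\m z\to\sign(\mathcal K\m z)$ a total of $\lceil\log n\rceil$ times. Call the result $\hat\sigma_{\mathcal K}$.
\end{defn}

Apart from centering, $\mathcal K_{ij}$ is a linear combination of $(\m x_i^\top\m x_j)^2$ and $(\m x_i^\top\Ipq\m x_j)^2$.

\begin{thm}[Error exponent]
\label{Thm:Exp}
Suppose that $d/\sqrt n\to\infty$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item If $\I=O(\log n)$, then $\Prob\{\err(\hat\sigma_{\mathcal K})\le ne^{-(1-\epsilon)\I}\}\to1$.
\item If $(1+\epsilon)\I\le\log n$, then $\Prob\{\err(\hat\sigma)\le ne^{-(1+\epsilon)\I}\}\to0$ for every estimator $\hat\sigma$.
\end{enumerate}
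\end{thm}

\begin{thm}[Low dimensions]
\label{Thm:Low}
If $d=O(\sqrt n)$, no estimator has $\err(\hat\sigma)=\oP(n)$. If $d=o(\sqrt n)$, every estimator has $\err(\hat\sigma)/n\to1/2$ in probability.
\end{thm}

The usual adjacency spectral embedding selects the $d$ eigenvalues of largest magnitude. We regard their signs as part of the embedding.

\begin{cor}[Exact recovery threshold]
\label{Cor}
Fix $\epsilon>0$ and let
\[
d_*=\left(\frac{8\,n\log n}{j_++j_-}\right)^{1/2}.
\]
If $d\ge(1+\epsilon)d_*$, the communities can be recovered exactly from the usual embedding, in polynomial time, with probability tending to one. If $d\le(1-\epsilon)d_*$, every estimator fails to do so with probability tending to one.
\end{cor}

To choose a signature, write $4n\I=d^2j_+-2pq(j_+-j_-)$. The function $(\kappa-1)^2/\kappa$ increases with $|\log\kappa|$. Since $\kappa_+$ and $\kappa_-$ lie on opposite sides of one and $\kappa_+\kappa_->1$, we have $j_+>j_-$ exactly when $a>b$. This gives the recommendation in Section~\ref{Sec:Sum}.

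\subsection{Comparison with Chernoff information}

Embeddings are often compared through the Chernoff information between Gaussian approximations to the communities \citep{tang,gallagher}. In the present regime, fitting these Gaussians gives the right order but the wrong constant.

\begin{lem}
\label{Lem:CI}
Let $d=n^{1/2+o(1)}$. The Chernoff information between the distributions $\mathcal N\{0,(\m I\pm\m M)/n\}$ is $(\kappa_+\omega_++\kappa_-\omega_-)/4+\oP(\omega)$. This also holds when $a=b$.
\end{lem}

The true exponent is $\I=(j_+\omega_++j_-\omega_-)/4$. The difference arises because each point contributes to the covariance against which it is compared. When $a=b$ and $d\gg\sqrt n$, the fitted Chernoff information diverges even though the graph is independent of $\sigma$.

\section{Conclusion}
\label{Sec:Conc}

Noise eigenvectors alone can determine the communities of a weighted graph, and in the balanced Gaussian model we have found how many it takes. The proofs use rotational invariance within communities. They do not cover non-Gaussian weights, a zero diagonal, or a common mean that has not been subtracted. The estimator uses the ratio $a/b$. We have also not located the constant $c$ at which $d=c\sqrt n$ dimensions first allow an estimator to beat guessing.

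\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2016)]{abbe} Abbe, E., Bandeira, A.~S. and Hall, G. (2016). Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 62.
\bibitem[Adamczak et al.(2011)]{alpt} Adamczak, R., Litvak, A.~E., Pajor, A. and Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constr. Approx.}, 34. arXiv:0904.4723.
\bibitem[Adhikari et al.(2023)]{adhikari} Adhikari, A., Dubova, S., Xu, C. and Yin, J. (2023). Eigenstate thermalization hypothesis for generalized Wigner matrices. arXiv:2302.00157.
\bibitem[Benigni et al.(2023)]{benigni} Benigni, L., Chen, N., Lopatto, P. and Xie, X. (2023). Fluctuations in quantum unique ergodicity at the spectral edge. arXiv:2303.11142.
\bibitem[Brascamp and Lieb(1976)]{bl} Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22.
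\bibitem[Cipolloni et al.(2021)]{ces} Cipolloni, G., Erd\H{o}s, L. and Schr\"oder, D. (2021). Eigenstate thermalization hypothesis for Wigner matrices. \emph{Comm. Math. Phys.}, 388.
\bibitem[Cordero-Erausquin et al.(2004)]{cfm} Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214.
\bibitem[Erd\H{o}s et al.(2026)]{ehr} Erd\H{o}s, L., Henheik, J. and Riabov, V. (2026). Anomalous rate of eigenstate thermalisation at singularities of the density of states. arXiv:2607.03546.
\bibitem[Erd\H{o}s et al.(2012)]{eyy} Erd\H{o}s, L., Yau, H.-T. and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.}, 229.
\bibitem[Fan et al.(2021)]{fan} Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. \emph{Ann. Statist.}, 49.
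\bibitem[Fengler and Jung(2019)]{fengler} Fengler, A. and Jung, P. (2019). On the restricted isometry property of centered self Khatri--Rao products. Preprint.
\bibitem[Fishkind et al.(2013)]{fishkind} Fishkind, D.~E., Sussman, D.~L., Tang, M., Vogelstein, J.~T. and Priebe, C.~E. (2013). Consistent adjacency-spectral partitioning for the stochastic block model when the model parameters are unknown. \emph{SIAM J. Matrix Anal. Appl.}, 34.
\bibitem[Gallagher et al.(2019)]{gallagher} Gallagher, I., Jones, A., Bertiger, A., Priebe, C.~E. and Rubin-Delanchy, P. (2019). Spectral embedding of weighted graphs. arXiv:1910.05534.
\bibitem[Gao and Zhang(2022)]{gao} Gao, C. and Zhang, A.~Y. (2022). Iterative algorithm for discrete structure recovery. \emph{Ann. Statist.}, 50.
\bibitem[Muirhead(1982)]{muirhead} Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Pandey and Kulkarni(2024)]{pandey} Pandey, A. and Kulkarni, S. (2024). Exact recovery in Gaussian weighted stochastic block model and planted dense subgraphs: statistical and algorithmic thresholds. arXiv:2402.12515.
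\bibitem[Schultz(2005)]{schultz} Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields}, 131.
\bibitem[Shlyakhtenko(1999)]{shl} Shlyakhtenko, D. (1999). $A$-valued semicircular systems. \emph{J. Funct. Anal.}, 166.
\bibitem[Taing and Levin(2026)]{taing} Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.
\bibitem[Tang and Priebe(2018)]{tang} Tang, M. and Priebe, C.~E. (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. \emph{Ann. Statist.}, 46.
\bibitem[Xu et al.(2020)]{xu} Xu, M., Jog, V. and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. \emph{Ann. Statist.}, 48.
\bibitem[Yang et al.(2021)]{yang} Yang, C., Priebe, C.~E., Park, Y. and Marchette, D.~J. (2021). Simultaneous dimensionality and complexity model selection for spectral graph clustering. \emph{J. Comput. Graph. Statist.}, 30.
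\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs for the likelihood of the embedding}

Throughout the Appendix $d=n^{1/2+o(1)}$, $s=1-\rho^2$, and $c,C$ are positive constants depending on $\rho$. We condition on $\sigma$ except when discussing its posterior. The nuclear norm is $\|\cdot\|_*$, and $\tau=n^{-1}\tr$. This section also applies when $\rho=0$. We use four published results.

\begin{description}
\item[(R1)] \citep[Theorems 2.1 and 2.2]{eyy}. Let $\lambda_k$ be the ordered eigenvalues of $\m W$, $\lambda_k^*$ the semicircle quantiles, and $m(z)$ the Stieltjes transform of the semicircle law. Outside an event of probability smaller than any power of $1/n$, the following hold: $\max_k|\lambda_k-\lambda^*_k|\le n^{-2/3+o(1)}$; the number of eigenvalues in any interval is within $n^{o(1)}$ of its semicircle value; and $|\tau\{(\m W-z)^{-1}\}-m(z)|\le n^{o(1)}/(n|\im z|)$ for $|z|\le5$, $|\im z|\ge n^{-1/2}$. The variances in a row of $\m W$ sum to $1+O(1/n)$, and the rescaling this requires is absorbed in these bounds.
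\item[(R2)] Suppose that a probability density is $e^{-|x|^2/2}$ times a log-concave function. Then $\var f\le\E|\nabla f|^2$ \citep{bl}. If also $\E\nabla f=0$, then $\var f\le\frac12\E|\nabla f|^2$ \citep{cfm}.
\item[(R3)] \citep{schultz,fan}. Let $\m\Gamma$ be a GOE matrix with off-diagonal variance $1/n$. The norm of any polynomial in $(\m\Gamma,\m D)$ converges in probability to its norm at $(\mathsf x,\mathsf D)$, where $\mathsf x$ is standard semicircular and free from the self-adjoint involution $\mathsf D$ of trace zero.
\item[(R4)] \citep[Theorem 3.2]{alpt}. Let $\zeta_1,\dots,\zeta_n\in\R^N$ be independent and centered, with uniformly bounded sub-exponential norms in all unit directions. If $n=o(N)$, and $\max_i|\zeta_i|^2\le CN$ with probability tending to one, then $\sup_{|\m c|=1}|\sum_{i\ne j}c_ic_j\langle\zeta_i,\zeta_j\rangle|=\oP(N)$.
\end{description}

For a symmetric $d\times d$ matrix $\m M$ with $\|\m M\|<1$, put $\m S=(\m I-\m M^2)^{1/2}$ and $\bar{\m D}=(-\m M)\oplus\m D_0$, where $\m D_0=\m I_{n/2-d}\oplus(-\m I_{n/2-d})$. Write a symmetric matrix of size $n-d$ as
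\[
\m R=\begin{pmatrix}\m H&\m G^\top\\ \m G&\m B\end{pmatrix},\qquad \m H\in\R^{d\times d}.
\]
Let $\lambda^+$ be the smallest of the first $p$ diagonal entries of $\La$, and $\lambda^-$ the largest of the last $q$. Define
\begin{align*}
w(\m R)&=\mathbb I(\lambda^-\m I\prec\m R\prec\lambda^+\m I)\prod_{k=1}^d|\det(\La_{kk}\m I-\m R)|,\\
\phi(\m M,\m R)&=\tr(\La\m M\La\m M)+2\tr(\La\m S\m H\m S)+\tr(\m R\bar{\m D}\m R\bar{\m D}).
\end{align*}
The last trace equals $\tr(\m H\m M\m H\m M)-2\tr(\m M\m G^\top\m D_0\m G)+\tr(\m B\m D_0\m B\m D_0)$.

\begin{prop}
\label{P:lik}
Given $\La$, the density of $\m U$ is proportional to $\exp F(\m M)$, where
\begin{equation}\label{eq:F}
F(\m M)=\log\int\exp\Big[-\frac n{4s}\{\tr\m R^2-\rho\,\phi(\m M,\m R)\}\Big]w(\m R)\ud\m R .
\end{equation}
The function $F$ is even. The normalizing constant and the law of $\La$ do not depend on $\sigma$.
\end{prop}

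\begin{proof}
The density of $\m W$ is proportional to $\exp[-\frac n{4s}\{\tr\m W^2-\rho\tr(\m W\m D\m W\m D)\}]$. Let $\m R$ represent $\m W$ on the orthogonal complement of $\m U$. Weyl's integration formula, applied to $\m W$ and to $\m R$, shows that Lebesgue measure becomes $w(\m R)\ud\m R\ud\m U$ times a measure in $\La$.

Almost surely $\|\m M\|<1$. The columns of $\m U$ and $\m Y=(\m D\m U-\m U\m M)\m S^{-1}$ are then orthonormal, with $\m D\m U=\m U\m M+\m Y\m S$ and $\m D\m Y=\m U\m S-\m Y\m M$. Their span is invariant under $\m D$, which has trace zero there. We can therefore complete them to a basis in which
\[
\m W=\La\oplus\m R,\qquad \m D=\begin{pmatrix}\m M&\m S\\ \m S&-\m M\end{pmatrix}\oplus\m D_0 .
\]
Then $\tr(\m W\m D\m W\m D)=\phi(\m M,\m R)$, which gives \eqref{eq:F}. Exchanging the two eigenspaces of $\m D_0$ shows that $F$ is even. The last claim follows by permuting the nodes.
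\end{proof}

Let $\mu_{\m M}$ be the probability measure proportional to the integrand in \eqref{eq:F}, with expectation $\E_{\m M}$. It is the law of $\m R$ given $(\m U,\La)$, and it is invariant under $\m G\to-\m G$. The function $w$ is log-concave. The negative exponent in \eqref{eq:F} has second derivative in the direction $(\dot{\m H},\dot{\m G},\dot{\m B})$ at least
\begin{equation}\label{eq:convex}
cn(\|\dot{\m H}\|_F^2+\|\dot{\m B}\|_F^2)+\frac ns(1-\|\m M\|)\|\dot{\m G}\|_F^2 .
\end{equation}
Thus (R2) applies to $\mu_{\m M}$ after rescaling. If $\|\La\|\le3$, then $\|\m R\|\le3$ on the support of $w$, where $|\phi(\m M,\m R)-\phi(0,\m R)|\le Cd$. Hence, for all $\m M,\m M'$,
\begin{equation}\label{eq:crude}
|F(\m M)-F(0)|\le Cnd,\qquad \mu_{\m M}\le e^{Cnd}\mu_{\m M'} .
\end{equation}

Call the spectrum of $\m W$ \emph{irregular} if $\sum_k(\lambda_k-\lambda_k^*)^2>n^{3/4}$. By (R1), the Hoffman--Wielandt inequality and Gaussian concentration, this has probability at most $\exp(-cn^{7/4})$. Call $\La$ \emph{good} if
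\[
\|\La-2\Ipq\|\le n^{-1/4}\qquad\text{and}\qquad\Prob(\text{irregular}\mid\La)\le\exp(-n^{5/3}).
\]
By (R1) and Markov's inequality, $\La$ is good with probability $1-O(n^{-4})$. Since $nd=o(n^{5/3})$, \eqref{eq:crude} shows that $\mu_{\m M}(\text{irregular})\to0$ uniformly over good $\La$ and all $\m M$.

\begin{prop}
\label{P:op}
There is a sequence $\epsilon_n\to0$, with $\epsilon_n\ge1/\log n$, such that $\Prob(\|\m M\|>\epsilon_n/2)\le n^{-3}$ for large $n$.
\end{prop}

\begin{proof}
Choose real $\alpha,\beta$ with $\alpha^2+\beta^2=1$ and $2\alpha\beta=\rho$. Then $\m W$ has the law of $\alpha\m\Gamma+\beta\m D\m\Gamma\m D$. We realize the limit in (R3) by the Fock space construction \citep{shl}. On $\ell^2$ of the nonempty words in $\{1,2\}$, let $\mathsf l$ prefix the letter $1$, and let $\mathsf D$ change the first letter. Then $\mathsf l^*\mathsf l=1$ and $\mathsf l^*\mathsf D\mathsf l=0$. With $\mathsf x=\mathsf l+\mathsf l^*$, the pair $(\mathsf x,\mathsf D)$ has the required law in the state of the word $1$, which is a cyclic vector. The limit of $\m W$ is $\mathsf w=\mathsf L+\mathsf L^*$, where $\mathsf L=\alpha\mathsf l+\beta\mathsf D\mathsf l\mathsf D$ satisfies
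\[
\mathsf L^*\mathsf L=1,\qquad \mathsf L^*\mathsf D\mathsf L=\rho\mathsf D .
\]
For signs $\iota,\iota'$, let $u,u'$ be unit vectors in the spectral subspaces of $\mathsf w$ for $\iota[2-\delta,2]$ and $\iota'[2-\delta,2]$. Then $|\mathsf Lu-\iota u|^2=2-\iota\langle u,\mathsf wu\rangle\le\delta$, and likewise for $u'$. It follows that $|(\rho-\iota\iota')\langle u,\mathsf Du'\rangle|\le2\sqrt\delta$.

Let $f:\R\to[0,1]$ be Lipschitz, equal to zero for $|x|\le2-\delta$ and to one for $|x|\ge2-\delta/2$. We have shown that $\|f(\mathsf w)\mathsf Df(\mathsf w)\|\le C\sqrt\delta$. By (R3) and polynomial approximation, $\|f(\m W)\m Df(\m W)\|$ converges in probability to this norm. It is a Lipschitz function of $\m W$ in the Frobenius norm, so it exceeds $2C\sqrt\delta$ with exponentially small probability. It also bounds $\|\m M\|$ when $\La$ is good, since then $f(\m W)\m U=\m U$. Now let $\delta\to0$ slowly.
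\end{proof}

Let $\mathcal D=\{\m M:\|\m M\|\le\epsilon_n\}$. The next result shows that the weight $w$ has little effect on any one row of $\m R$.

\begin{prop}
\label{P:row}
Uniformly over good $\La$, $\m M\in\mathcal D$ and unit vectors $\m v\in\R^d$,
\[
\E_{\m M}|(\m H-2\rho\Ipq)\m v|^2+\E_{\m M}|\m G^\top\m D_0\m G\m v|^2\to0 .
\]
\end{prop}

\begin{proof}
We may assume that $\Ipq\m v=\iota\m v$ with $\iota=\pm1$. Pad $\m v$ with zeros and write $\m R=h\m v\m v^\top+\m g\m v^\top+\m v\m g^\top+\m R'$, where $\m g\perp\m v$ and $\m R'$ acts on $\m v^\perp$. Let $\psi(x)=x-h-\m g^\top(x-\m R')^{-1}\m g$. By Schur complements, $w(\m R)=w(\m R')w_1(h,\m g)$, where
\[
w_1(h,\m g)=\mathbb I\{\psi(\lambda^-)<0<\psi(\lambda^+)\}\prod_{k=1}^d|\psi(\La_{kk})|\le6^d .
\]
We have $|\bar{\m D}\m v|=o(1)$ and $|\m S\La\m S\m v-2\iota\m v|=o(1)$. So, on the support of $w$, $\phi$ equals $4\iota h+o(1)$ plus a term not involving $(h,\m g)$. The law of $(h,\m g)$ given $\m R'$ is therefore proportional to $e^{o(n)}w_1\ud\nu$, where under $\nu$ the variables $h\sim\mathcal N(2\rho\iota,2s/n)$ and $\m g\sim\mathcal N(0,s\m I/n)$ are independent.

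With $\mu_{\m M}$-probability tending to one, the eigenvalues $r_l$ of $\m R'$ have two properties. First, their empirical law is within Wasserstein distance $O(n^{-1/8})$ of the semicircle law, by regularity and interlacing. Second, they lie at least $n^{-3}$ from $\lambda^\pm$. To see this, note that the density $f$ of $\mu_{\m M}$ is log-concave with $\sup f\le e^{Cn^2}f(0)$, so that $f\{(1-t)\m R\}\ge e^{-Ctn^2}f(\m R)$. The support of $f$, shrunk by the factor $1-t$, thus has mass at least $(1-t)^{n^2}e^{-Ctn^2}$. Take $t=n^{-3}$ and use interlacing.

Fix such an $\m R'$. We claim that $\int w_1\ud\nu\ge e^{-o(n)}$. Let $g_l$ be the coordinates of $\m g$ in an eigenbasis of $\m R'$, and put $\delta=(\log n)^{-2}$. At most $C\delta n$ indices have $|r_l|>2-\delta$. The event that $|g_l|\le n^{-3}$ for all of them has $\nu$-probability $e^{-O(n/\log n)}$, and on it they contribute $o(1)$ to each $\psi(\La_{kk})$. Over the other indices, the sums $\sum g_l^2/(2\mp r_l)$ are independent of this event. They have variance $o(1)$ and mean at most $s+o(1)$, because $1/(2\mp x)$ has semicircle integral one. So, with $\nu$-probability $e^{-o(n)}$, for every $k$,
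\[
\sign(\La_{kk})\,\psi(\La_{kk})\ge2-2|\rho|-s-o(1)=(1-|\rho|)^2-o(1).
\]
On this event $w_1\ge c^d$, which proves the claim.

It follows that the conditional law of $(h,\m g)$ is at most $e^{o(n)}\nu$. Now $\m H\m v-h\m v$ is a projection of $\m g$ of rank less than $d$. Also, $\m g_0=\m G\m v$ consists of the last $n-2d$ coordinates of $\m g$, and
\[
\m G^\top\m D_0\m G\m v=(\m g_0^\top\m D_0\m g_0)\m v+\m G'^\top\m D_0\m g_0,
\]
where $\m G'=\m G(\m I-\m v\m v^\top)$ is determined by $\m R'$, with norm at most $3$ and rank at most $d$. Since $\tr\m D_0=0$ and $d=o(n)$, each vector in the statement exceeds any fixed positive length with exponentially small $\nu$-probability. Both vectors are bounded under $\mu_{\m M}$, so the result follows.
\end{proof}

Define $Q(\m M)=\frac n4\langle\m M,\Theta\m M\rangle$ and the remainder $\Psi=F-Q$.

\begin{prop}
\label{P:hess}
If $\|\La\|\le3$ and $\|\m M\|\le1/2$, then $-Cn\preceq\nabla^2F\preceq Cn$. Uniformly over good $\La$ and $\m M\in\mathcal D$,
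\[
\nabla^2\Psi(\m M)\preceq o(n)\qquad\text{and}\qquad\|\nabla\Psi(\m M)\|=o(n).
\]
\end{prop}

\begin{proof}
Let dots denote derivatives in $\m M$ along a symmetric matrix $\m K$ with $\|\m K\|_F=1$. Then
\begin{align*}
\dot F&=\frac{n\rho}{4s}\E_{\m M}\dot\phi,\qquad \ddot F=\frac{n\rho}{4s}\E_{\m M}\ddot\phi+\Big(\frac{n\rho}{4s}\Big)^2\var_{\m M}\dot\phi,\\
\dot\phi&=2\tr(\La\m M\La\m K)+4\tr(\La\dot{\m S}\m H\m S)+2\tr(\m H\m M\m H\m K)-2\tr(\m K\m G^\top\m D_0\m G),\\
\ddot\phi&=2\tr(\La\m K\La\m K)+4\tr(\La\ddot{\m S}\m H\m S)+4\tr(\La\dot{\m S}\m H\dot{\m S})+2\tr(\m H\m K\m H\m K).
\end{align*}
The power series for $\m S$ gives $\|\dot{\m S}\|_F\le C\|\m M\|$, $\|\dot{\m S}\|_*\le C\|\m M\|\|\m K\|_*$ and $\|\ddot{\m S}+\m K^2\|_*\le C\|\m M\|$. Hence $|\ddot\phi|\le C$, and $\var_{\m M}\dot\phi\le C/n$ by (R2). This proves the first claim.

Now let $\La$ be good and $\m M\in\mathcal D$. Proposition~\ref{P:row} gives $|\E_{\m M}\dot\phi|=o(\|\m K\|_*)$, so that $\|\nabla F\|=o(n)$ by duality. Also $\|\nabla Q\|\le Cn\|\m M\|=o(n)$. Applied to the columns of $\m K$, the same proposition gives $\E_{\m M}\|(\m H-2\rho\Ipq)\m K\|_F^2\to0$, and so
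\[
\E_{\m M}\ddot\phi=8(1+\rho^2)\tr(\Ipq\m K\Ipq\m K)-16\rho+o(1).
\]
The first three terms of $\dot\phi$ have variance $o(1/n)$ by (R2). The last has gradient $-4\m D_0\m G\m K$ in $\m G$, which has mean zero by symmetry. By \eqref{eq:convex}, the first inequality in (R2) gives $\E_{\m M}\|\m G\m K\|_F^2\le s+o(1)$. The second then gives $\var_{\m M}\dot\phi\le\{8s^2+o(1)\}/n$. Since $\tr(\Ipq\m K\Ipq\m K)=\|P_+\m K\|_F^2-\|P_-\m K\|_F^2$, we obtain
\[
\ddot F\le\frac n2\sum_\pm\Big\{\rho^2\pm\frac{4\rho(1\mp\rho)^2}{1-\rho^2}\Big\}\|P_\pm\m K\|_F^2+o(n).
\]
The expression in braces equals $1-(1\mp\rho)^3/(1\pm\rho)=\theta_\pm$.
\end{proof}

This bound on the Hessian is one-sided. To show that it loses nothing, we compute the second moments of $\m M$ separately, by a two-resolvent calculation of the kind used by \citet{ces} and \citet{adhikari}.

\begin{prop}
\label{P:mom}
$\E\|P_\pm\m M\|_F^2=\kappa_\pm\omega_\pm+o(\omega)$.
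\end{prop}

\begin{proof}
Let $\eta=(d/n)^{2/3}=n^{-1/3+o(1)}$, so that $\omega=n\eta^3$. Fix signs $\iota,\iota'$ and non-real $\zeta,\zeta'$. Put $z=2\iota+\eta\zeta$, $\m T=(\m W-z)^{-1}$ and $m=m(z)$, and define $z',\m T',m'$ similarly. Let $t=\tau(\m T\m D\m T'\m D)$. For a fixed matrix $\m Z$,
\[
\E(\m W\m Z\m W)=\tau(\m Z)\m I+\rho\,\tau(\m D\m Z)\m D+(\m Z^\top+\rho\m D\m Z^\top\m D)/n .
\]
Gaussian integration by parts in the identity $\tau(\m W\m T\m D\m T'\m D)=\tau(\m T')+zt$ therefore gives
\[
\E\big[\tau(\m T')+\{z+\tau(\m T)+\rho\tau(\m T')\}t\big]=-\E\big[\{\rho\tau(\m D\m T)+\tau(\m D\m T')\}\tau(\m T\m D\m T')\big]-\E(e)/n,
\]
where $e$ is a bounded combination of four normalized traces, each containing three resolvents and some factors $\m D$.

By (R1), $\tau(\m T\m T^*)=\im\tau(\m T)/\im z=O(\eta^{-1/2})$ outside an event which is negligible because $\|\m T\|=O(1/\eta)$. By Cauchy--Schwarz, the traces with two resolvents are then $O(\eta^{-1/2})$, and $e=O(\eta^{-3/2})$. Exchanging the communities shows that $\E\tau(\m D\m T)=0$, and the Gaussian Poincar\'e inequality gives
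\[
\E|\tau(\m D\m T)|^2\le Cn^{-3}\E\|\m T\m D\m T\|_F^2=O(n^{-2}\eta^{-5/2}).
\]
Replace $\tau(\m T),\tau(\m T')$ by $m,m'$ using (R1). All the errors are $O(n^{-1}\eta^{-7/4})=o(\eta)$. As $z+m=-1/m$ and $|mm'|\le1$,
\[
\E t=\frac{mm'}{1-\rho mm'}+o(\eta).
\]
The mixed derivative of this fraction in $(m,m')$ is $(1+\rho mm')/(1-\rho mm')^3$, and $(m,m')\to(-\iota,-\iota')$. Taking differences over complex conjugates of $z$ and $z'$, we find
\begin{equation}\label{eq:imim}
\E\tau(\im\m T\,\m D\,\im\m T'\,\m D)=\kappa_{\iota\iota'}\im m\,\im m'+o(\eta).
\end{equation}

Let $\m u_k$ be the eigenvectors of $\m W$. Let $\nu_n$ be the expectation of the measure with mass $(\m u_k^\top\m D\m u_l)^2/\omega$ at $\eta^{-1}(\lambda_k-2\iota,\lambda_l-2\iota')$, for all $k,l\le n$. Let $\varrho_\iota$ have density $\pi^{-1}(-\iota x)_+^{1/2}$. Equation \eqref{eq:imim} says that the double Poisson integrals of $\nu_n$ converge to those of $\kappa_{\iota\iota'}\varrho_\iota\otimes\varrho_{\iota'}$. This implies vague convergence: after division by $(1+x^2)(1+x'^2)$, the measures have bounded mass on the torus $(\R\cup\{\infty\})^2$, where a measure is determined by its Poisson integral.

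Pass to a subsequence on which $p/d$ converges. By (R1), the $p$ largest eigenvalues are those in a rescaled interval whose endpoints converge, and whose $\varrho_+$-mass tends to $\lim p/d$. The same holds for the $q$ smallest. The four blocks of $\m M$ thus have expected squared norms $\kappa_+p^2/n$, $\kappa_+q^2/n$ and (twice) $\kappa_-pq/n$, up to $o(\omega)$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Lik}}

\begin{proof}
Propositions~\ref{P:lik} and~\ref{P:op} give the form of the density and part \emph{\textbf{i.}} Let $\mathcal G$ be the event that $\La$ is good and $\m M\in\mathcal D$. As $\|\m M\|_F^2\le d$, Proposition~\ref{P:mom} remains true conditionally on $\mathcal G$.

For a uniform frame, $(\m I+\m M)/2$ has a matrix beta law, so $\m M$ has density proportional to $\det(\m I-\m M^2)^{(n-2d-2)/4}$ \citep[Section 3.3]{muirhead}. Given a good $\La$ and $\m M\in\mathcal D$, the density of $\m M$ is therefore $e^{-V}$, where
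\[
V(\m M)=\frac n4\sum_\pm\kappa_\pm^{-1}\|P_\pm\m M\|_F^2-\Psi(\m M)+V_0(\m M)
\]
and $V_0$ is even with Hessian of norm $o(n)$. This law is symmetric and has convex support. By Proposition~\ref{P:hess} and (R2), under it $\|P_\pm\m M\|_F^2$ has mean at most
\[
(2/n)\{\kappa_\pm+o(1)\}\rank(P_\pm)=\kappa_\pm\omega_\pm+o(\omega),
\]
and variance $O(\omega/n)=o(\omega^2)$. By Proposition~\ref{P:mom}, the bound on the mean is attained on average over $\La$, up to $o(\omega)$. Markov's and Chebyshev's inequalities give part \emph{\textbf{ii.}}

The vector field $\m Me^{-V}$ points outwards on the boundary of $\mathcal D$. The divergence theorem thus gives $\E\{\langle\m M,\nabla V\rangle\mid\mathcal G\}\le d(d+1)/2$. The first term of $V$ contributes $d^2/2+o(d^2)$ by Proposition~\ref{P:mom}, and $V_0$ contributes $o(d^2)$. Hence
\[
\E\{-\langle\m M,\nabla\Psi(\m M)\rangle\mid\mathcal G\}\le o(d^2).
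\]
By Proposition~\ref{P:hess}, for some $\delta_n\to0$ the operator $\mathcal H=\delta_nn-\int_0^1\nabla^2\Psi(t\m M)\ud t$ satisfies $0\preceq\mathcal H\preceq Cn$. Since $\Psi$ is even, $\mathcal H\m M=\delta_nn\m M-\nabla\Psi(\m M)$. Therefore
\[
\E(\|\mathcal H\m M\|_F^2\mid\mathcal G)\le Cn\,\E(\langle\m M,\mathcal H\m M\rangle\mid\mathcal G)=o(n^2\omega).
\]
So $\|\nabla\Psi(\m M)\|_F=\oP(n\sqrt\omega)$, which with part \emph{\textbf{ii.}} gives part \emph{\textbf{iii.}}
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:CI}}

\begin{proof}
The Chernoff information is the supremum over $t\in(0,1)$ of
\[
\tfrac12\big[\log\det\{\m I+(1-2t)\m M\}-(1-t)\log\det(\m I+\m M)-t\log\det(\m I-\m M)\big].
\]
For $\|\m M\|\le1/2$ this equals $\{t(1-t)+O(\|\m M\|)\}\|\m M\|_F^2$. Apply Theorem~\ref{Thm:Lik}.
\end{proof}

\section{Proofs for community recovery}

Until Section~\ref{App:Low}, assume that $\I\to\infty$ and $\I=O(\log n)$. Note that $\I$ and $\omega$ have the same order. Call $(\La,\m M)$ \emph{typical} if $\La$ is good, $\|\m M\|\le\epsilon_n/2$, and parts \emph{\textbf{ii.}} and \emph{\textbf{iii.}} of Theorem~\ref{Thm:Lik} hold with deterministic $o(\cdot)$ bounds. We choose these bounds so that $(\La,\m M)$ is typical with probability tending to one.

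The law of $\m U$ is invariant under rotations within each community. We can therefore write
\begin{equation}\label{eq:rows}
\m x_i=n^{-1/2}(\m I+\sigma_i\m M)^{1/2}\m y_i,\qquad \m y_i=\m\Sigma_{\sigma_i}^{-1/2}\gamma_i,\qquad\m\Sigma_\pm=\frac2n\sum_{\sigma_i=\pm1}\gamma_i\gamma_i^\top,
\end{equation}
where the $\gamma_i\sim\mathcal N(0,\m I_d)$ are independent of each other and of $(\La,\m M)$. The $\m y_i$ are independent of $\m\Sigma_\pm$, and $\|\m\Sigma_\pm-\m I\|=O_{\Prob}(\sqrt{d/n})$. For a fixed symmetric matrix $\m N$ and $t>0$,
\begin{equation}\label{eq:tail}
\Prob\big(|\m y_i^\top\m N\m y_i-\tr\m N|>2t+\|\m N\|_F\big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\|\m N\|_F^2},\frac t{\|\m N\|}\Big)\Big\}+Ce^{-cn^{1/3}} .
\end{equation}
Indeed, $\m y_i$ has the law of $\gamma/r$, where $\gamma$ holds the first $d$ of $n/2$ standard Gaussians and $r^2$ is the mean square of all $n/2$. We have $|r^{-2}-1|\le n^{-1/3}$ except with probability $Ce^{-cn^{1/3}}$, and $n^{-1/3}|\tr\m N|\le n^{-1/3}\sqrt d\,\|\m N\|_F\le\|\m N\|_F$. So \eqref{eq:tail} follows from Bernstein's inequality for $\gamma^\top\m N\gamma$.

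Since $\sum_i\xi_i=0$ and $\sum_i\sigma_i\xi_i=\m M$, we have $\mathcal K\m 1=0$. Define the \emph{margin} of node $i$ by
\[
L_i=\sigma_i(\mathcal K\sigma)_i=\sigma_in\langle\xi_i,\Theta\m M\rangle-\chi .
\]

\begin{prop}
\label{P:margin}
We have $\sum_i(L_i-4\I)^2=\oP(n\I^2)$. For fixed $\epsilon\in(0,1/4)$, the following hold with probability tending to one:
\begin{enumerate}
\item at most $ne^{-(1-3\epsilon)\I}$ nodes have $L_i\le4\epsilon\I$;
\item if $ne^{-(1+3\epsilon)\I}\ge1$, at least that many nodes in each community have $L_i\le-4\epsilon\I$.
\end{enumerate}
\end{prop}

\begin{proof}
Condition on a typical $(\La,\m M)$, and put $\m N_\pm=(\m I\pm\m M)^{1/2}(\Theta\m M)(\m I\pm\m M)^{1/2}$. By \eqref{eq:rows},
\[
L_i=\langle\m M,\Theta\m M\rangle-\chi+\sigma_i(\m y_i^\top\m N_{\sigma_i}\m y_i-\tr\m N_{\sigma_i}).
\]
Because $\theta_\pm(\kappa_\pm-1)=\theta_\pm^2\kappa_\pm=j_\pm$, both $\langle\m M,\Theta\m M\rangle-\chi$ and $\|\m N_\pm\|_F^2$ equal $\{4+o(1)\}\I$. Also $\|\m N_\pm\|=o(1)$.

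Within one community, dropping subscripts, $\gamma_i^\top\m N\gamma_i-\m y_i^\top\m N\m y_i=\m y_i^\top\m E\m y_i$, where $\m E=\m\Sigma^{1/2}\m N\m\Sigma^{1/2}-\m N$ is independent of the $\m y_i$. Here $\|\m E\|_F=O_{\Prob}(\sqrt{d\omega/n})$, and $\tr\m E=\tr\{\m N(\m\Sigma-\m I)\}$ has mean zero and variance $O(\omega/n)$. By \eqref{eq:tail} and a union bound, $\max_i|\m y_i^\top\m E\m y_i|=\oP(1)$. Thus, uniformly in $i$,
\[
L_i=4\I+Z_i+\oP(\I),\qquad Z_i=\sigma_i(\gamma_i^\top\m N_{\sigma_i}\gamma_i-\tr\m N_{\sigma_i}).
\]
The $Z_i$ are independent and centered with variance $O(\I)$, which gives the first claim. As $\|\m N_\pm\|\to0$, we have $\log\E e^{tZ_i}=\{4t^2+o(1)\}\I$ for every fixed real $t$. The G\"artner--Ellis theorem gives $\Prob(Z_i\le-4x\I)=\exp[-\{x^2+o(1)\}\I]$ for $x>0$. Part \emph{\textbf{i.}} follows from Markov's inequality, since $(1-\epsilon)^2>1-3\epsilon$. Part \emph{\textbf{ii.}} follows from binomial concentration, since $(1+\epsilon)^2<1+3\epsilon$.
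\end{proof}

\begin{prop}
\label{P:kernel}
The matrix $\m\Delta=\mathcal K-4\I\sigma\sigma^\top/n$ satisfies $\|\m\Delta\|=\oP(\I)$.
\end{prop}

\begin{proof}
We have $\m\Delta\m 1=0$, and $|\m\Delta\sigma|=\oP(\I\sqrt n)$ by Proposition~\ref{P:margin}. It remains to bound $\m c^\top\mathcal K\m c$ over unit vectors $\m c$ orthogonal to $\m 1$ and $\sigma$. Let $\zeta_i=\gamma_i\gamma_i^\top-\m I$. These matrices have bounded sub-exponential norms in all unit directions, and $\|P_\pm\zeta_i\|_F^2=n\omega_\pm+\oP(d^2)$ uniformly in $i$. As in \citet{fengler}, (R4) with $N=d^2$ gives
\[
\Big\|P_\pm\sum_ic_i\zeta_i\Big\|_F^2=n\omega_\pm+\oP(d^2),
\]
uniformly over all unit vectors. Our $\m c$ sums to zero in each community. So, with $\m B_\pm=(\m I\pm\m M)^{1/2}\m\Sigma_\pm^{-1/2}$,
\[
n\sum_ic_i\xi_i=\sum_\pm\m B_\pm\Big(\sum_{\sigma_i=\pm1}c_i\zeta_i\Big)\m B_\pm^\top .
\]
Since $\|\m B_\pm-\m I\|=\oP(1)$, this is within $\oP(d)$ of $\sum_ic_i\zeta_i$ in Frobenius norm. Hence, uniformly, $\m c^\top\mathcal K\m c=\theta_+\omega_++\theta_-\omega_--\chi+\oP(\omega)=\oP(\I)$.
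\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Exp}}

We prove both parts with $4\epsilon$ in place of $\epsilon$, where $\epsilon\in(0,1/4)$.

\begin{proof}[Proof of part i.]
By Proposition~\ref{P:kernel} and the Davis--Kahan theorem, the initial sign vector has $\oP(n)$ errors, after replacing $\sigma$ by $-\sigma$ if necessary. If a sign vector $\m z$ differs from $\sigma$ in $e\le\epsilon n/4$ places, then
\[
\sigma_i(\mathcal K\m z)_i=L_i-8\I e/n+\sigma_i\{\m\Delta(\m z-\sigma)\}_i .
\]
A node with $L_i>4\epsilon\I$ can be wrong after the update only if the last term has magnitude at least $2\epsilon\I$. There are at most $e\|\m\Delta\|^2/(\epsilon\I)^2$ such nodes. With probability tending to one this is at most $e/3$, for all $\m z$ at once. Each update thus leaves at most $N_0+e/3$ errors, where $N_0=\oP(n)$ counts the nodes with $L_i\le4\epsilon\I$. After $\lceil\log n\rceil$ updates there are at most $2N_0$ errors, and Proposition~\ref{P:margin} completes the proof.
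\end{proof}

\begin{proof}[Proof of part ii.]
Put $k=ne^{-(1+4\epsilon)\I}\ge1$ and $N=\lfloor ne^{-(1+3\epsilon)\I}\rfloor$, so that $N/k\to\infty$. We show that many exchanges of two labels increase the likelihood.

For $\sigma_i=1$ and $\sigma_j=-1$, let $\sigma'$ be $\sigma$ with these labels exchanged. Its overlap matrix is $\m M'=\m M+\m K$, where $\m K=2(\m x_j\m x_j^\top-\m x_i\m x_i^\top)$. Expanding $Q$ gives
\[
Q(\m M')-Q(\m M)=-L_i-L_j+(\m e_i-\m e_j)^\top\mathcal K(\m e_i-\m e_j).
\]
The last term is $\oP(\I)$ uniformly, by Proposition~\ref{P:kernel}. Call $(i,j)$ a \emph{candidate} if $(\La,\m M)$ is typical, $|\m x_i|^2$ and $|\m x_j|^2$ are at most $2d/n$, and $Q(\m M')-Q(\m M)\ge7\epsilon\I$. By \eqref{eq:rows} and Proposition~\ref{P:margin}, with probability tending to one there are $N$ nodes in each community such that all $N^2$ pairs between them are candidates.

We next control the remainder $\Psi$. A candidate has $\|\m K\|_F\le8d/n$, so that $n\|\m K\|_F^2\le C\I$. By the Hessian bound in Proposition~\ref{P:hess}, both $(\La,\m M)$ and $(\La,\m M')$ then lie in the set
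\[
\mathcal T=\{(\La,\m M):\La\text{ good},\ \m M\in\mathcal D,\ \|\m M\|_F\le C\sqrt\omega,\ \|\nabla\Psi(\m M)\|_F\le\delta_nn\sqrt\omega\},
\]
for a suitable $\delta_n\to0$. Given $(\La,\m M)\in\mathcal T$, for any node $l$ we have $\m x_l^\top\nabla\Psi(\m M)\m x_l=\m y_l^\top\m N\m y_l$, where
\[
\|\m N\|=o(1),\qquad\|\m N\|_F^2=o(\I),\qquad\tr\m N=n^{-1}\tr\nabla\Psi(\m M)+o(\I).
\]
The first of these uses Proposition~\ref{P:hess}, and the last uses $|\langle\m M,\nabla\Psi(\m M)\rangle|=o(n\I)$. The main term of the trace cancels between $l=i$ and $l=j$. So \eqref{eq:tail} shows that, for every fixed $\ell$ and large $n$,
\begin{equation}\label{eq:rare}
\Prob_\sigma\{(\La,\m M)\in\mathcal T,\ |\langle\nabla\Psi(\m M),\m K\rangle|>\epsilon\I\}\le e^{-\ell\I},
\end{equation}
where $\Prob_\sigma$ is the law of $(\m U,\La)$ given $\sigma$. By symmetry, \eqref{eq:rare} also holds with $(\sigma',\m M')$ in place of $(\sigma,\m M)$.

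Suppose that $(i,j)$ is a candidate and $|\langle\nabla\Psi(\m M),\m K\rangle|\le\epsilon\I$. Taylor expansion at $\m M$ gives $F(\m M')-F(\m M)\ge-C\I$, so that $\mathrm d\Prob_\sigma/\mathrm d\Prob_{\sigma'}\le e^{C\I}$ on this event. We can therefore transfer the second version of \eqref{eq:rare} to $\Prob_\sigma$. Outside an event of $\Prob_\sigma$-probability $2e^{(C-\ell)\I}$, a candidate thus satisfies $|\langle\nabla\Psi(\m M'),\m K\rangle|\le\epsilon\I$. Taylor expansion at $\m M'$, with the one-sided Hessian bound, then gives
\[
\Psi(\m M)\le\Psi(\m M')-\langle\nabla\Psi(\m M'),\m K\rangle+o(n)\|\m K\|_F^2\le\Psi(\m M')+2\epsilon\I,
\]
and hence $F(\m M')>F(\m M)$. For large $\ell$, the expected number of candidates for which this fails is at most $2n^2e^{(C-\ell)\I}=o(N^2)$.

Given $(\m U,\La)$, call a balanced labeling \emph{unstable} if it has $N$ nodes in each community such that at least $N^2/2$ of the exchanges between them increase the likelihood. We have shown that the true labeling is unstable with probability tending to one.

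Now fix $(\m U,\La)$, and so $\hat\sigma$. An unstable labeling within distance $k$ of $\hat\sigma$ has at least $N^2/2-kN$ such exchanges that involve only nodes where it agrees with $\hat\sigma$. Each leads to a labeling of higher posterior probability, within distance $k+2$ of $\hat\sigma$. Any one labeling is reached at most $(k+2)^2$ times, since both exchanged nodes are among its disagreements with $\hat\sigma$. The unstable labelings within distance $k$ of $\hat\sigma$ therefore have total posterior probability at most
\[
\frac{(k+2)^2}{N^2/2-kN}\to0 .
\]
The same holds for $-\hat\sigma$, so $\Prob\{\err(\hat\sigma)\le k\}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Low}}
\label{App:Low}

\begin{proof}
An estimator remains available when $p$ is increased. Suppose that $d=O(\sqrt n)$ and that $\err(\hat\sigma)\le\delta_nn$ with probability tending to one, where $\delta_n\to0$. Increase $p$ so that $\I\to\infty$ slowly enough that $e^{-2\I}\ge\max(\delta_n,1/n)$. This contradicts part \emph{\textbf{ii.}} of Theorem~\ref{Thm:Exp}.

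If $d=o(\sqrt n)$, we may similarly assume that $d\ge\sqrt n/\log n$. Let $\E_0$ denote expectation over a uniform frame, which is the case $\rho=0$. Given $\La$, the mutual information between $\sigma$ and $\m U$ is at most the relative entropy of the law of $\m U$ given $(\sigma,\La)$ from the uniform law. By Jensen's inequality, this is at most $\E\{F(\m M)\mid\La\}-\E_0F(\m M)$. For $\|\La\|\le3$, Proposition~\ref{P:hess}, the evenness of $F$ and \eqref{eq:crude} give
\[
|F(\m M)-F(0)|\le Cn\|\m M\|_F^2+Cnd\,\mathbb I(\|\m M\|>1/2).
\]
The other values of $\La$ have probability $O(n^{-4})$, and for them the information is at most $n$. Since $\La$ is independent of $\sigma$, Propositions~\ref{P:op} and~\ref{P:mom} bound the mutual information between $\sigma$ and $(\m U,\La)$ by $Cd^2$.

If $\sigma$ and $\hat\sigma$ were independent, the event $|\hat\sigma^\top\sigma|\ge\epsilon n$ would have probability at most $2e^{-c\epsilon^2n}$. By the data processing inequality, its actual probability is $O\{d^2/(\epsilon^2n)\}$, which tends to zero.
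\end{proof}

\subsection{Proof of Corollary~\ref{Cor}}

\begin{proof}
The usual embeddings are nested, so it is enough to consider $d=\lfloor(1\pm\epsilon)d_*\rfloor$. By (R1), the number of positive eigenvalues selected is within $n^{o(1)}$ of $d/2$. With probability tending to one, the usual embedding thus contains the one with $p=q=\lfloor d/2-n^{1/4}\rfloor$, and is a function of the one with $p=q=\lceil d/2+n^{1/4}\rceil$. Both have
\[
\I=\{1+o(1)\}\frac{(j_++j_-)\,d^2}{8n}=\{(1\pm\epsilon)^2+o(1)\}\log n .
\]
Part \emph{\textbf{i.}} of Theorem~\ref{Thm:Exp}, applied to the smaller embedding, gives fewer than one error above the threshold. Part \emph{\textbf{ii.}}, applied to the larger, gives more than one error below it.
\end{proof}

\end{document}
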